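# Diminishing Returns in Growing Linear Consensus Networks: A Classification of Spectral Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** When links are added to a consensus network, a systemic performance measure with a matrix monotone gradient is supermodular, and the greedy algorithm then has a constant guarantee. We ask which other measures share these properties, and answer the question for all convex nonincreasing sums over the Laplacian spectrum. Such a sum is supermodular on all networks, or even just on unweighted ones, exactly when it is a mixture of shifted uncertainty volumes plus an affine term. For every sum and every number of nodes $n\ge4$, we determine the worst violation of diminishing returns up to an absolute constant. We also characterize the sums for which the greedy algorithm has a guarantee independent of $n$; none of them is bounded below. For the squared $\mathcal H_2$-norm, the worst-case fraction of the optimal improvement that the greedy algorithm obtains is $\Theta(n^{-1/2})$. For higher spectral zeta functions and the Hankel norm, it is zero already on four nodes.

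## I. Introduction

A consensus network can be made less sensitive to noise by installing a few new feedback links. Choosing them optimally is NP-hard even for network coherence [2], [3], so in practice they are often chosen greedily. The usual justification is supermodularity: if a link can only become less useful as others are added, the greedy algorithm obtains at least $1-1/\mathrm e$ of the optimal improvement [4].

Siami and Motee [1] posed this design problem for all *systemic performance measures*, that is, monotone, convex and orthogonally invariant functions of the Laplacian. They proved supermodularity when the gradient is monotone in the semidefinite order. This covers the uncertainty volume, but not the system norms that motivate the theory. A link is a very special rank-one perturbation, and Laplacians are very special matrices, so their condition might be far from necessary. In this paper, we determine how much room it leaves for measures of the form $\sum_i\varphi(\lambda_i)$.

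For general matrices, the sufficiency of an operator monotone derivative appears in [5]–[8], and a converse for a related relative entropy inequality is proved in [9]. We have not found a converse for graphs, where negative results concern individual measures. Coherence is not supermodular [10]. Achterberg and Kooij [11] showed that other links can increase the benefit of a link by a factor of order $n$, and unbounded ratios between greedy and optimal final costs are reported in [12]. On the positive side, the submodularity ratio of Das and Kempe [13] gives graph-dependent guarantees [14], [15]. For coherence on unweighted graphs, the bound on this ratio in [14] is $(\lambda_2/n)^2$, which is $O(n^{-2})$ when the average degree is bounded.

Our first contribution, in Section III, is the converse for spectral sums. It assumes no smoothness, and it holds even if supermodularity is required only on unweighted graphs. The second, in Section IV, is a formula for the distance of any spectral sum from supermodularity. The third, in Section V, concerns the greedy algorithm itself. We find exactly when it has a constant guarantee, and we obtain matching bounds for the spectral zeta functions. In particular, the submodularity ratio of coherence is at least $1/\sqrt{2n}$ for all graphs and all weights.

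## II. Preliminaries and Definitions

### A. Mathematical Background

Let $\mathfrak L_n$ be the set of Laplacians of connected weighted graphs on $n$ nodes. The eigenvalues of $L\in\mathfrak L_n$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We write $M_n=I-\frac1n\mathbf 1\mathbf 1^{\rm T}$, and we take all functions of Laplacians on the subspace $\mathbf 1^\perp$. For a pair $e=\{i,j\}$, let $b_e$ be the difference of the $i$th and $j$th coordinate vectors, let $L_e=b_eb_e^{\rm T}$, and let $r_e(L)=b_e^{\rm T}L^\dagger b_e$ be the effective resistance.

A function $g$ on $(0,\infty)$ is *matrix monotone of order $m$* if $0\prec A\preceq B$ implies $g(A)\preceq g(B)$ for $m\times m$ matrices. It is *operator monotone* if this holds for all $m$. Put $g[x,y]=(g(x)-g(y))/(x-y)$ and $g[x,x]=g'(x)$. We use the following classical facts [16], [17].

- **(F1)** A smooth $g$ is matrix monotone of order $m$ if and only if $(g[x_i,x_j])\succeq0$ for all $0<x_1<\dots<x_m$.
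- **(F2)** For smooth $g$, the derivative of $g$ at $\operatorname{diag}(x_i)$ in the direction $X$ has entries $g[x_i,x_j]X_{ij}$.
- **(F3)** For $h\ge0$, the function $-h$ is operator monotone if and only if $h(\lambda)=a+\int_{[0,\infty)}(\lambda+s)^{-1}d\nu(s)$, where $a\ge0$ and $\nu$ is a nonnegative measure with $\int(1+s)^{-1}d\nu<\infty$.
- **(F4)** The function $\lambda^p$ is operator monotone for $0\le p\le1$.

### B. Growing a Noisy Consensus Network

We consider the network $\dot x=-Lx+\xi$ with output $M_nx$.

**Definition 1.** A *spectral sum* is a measure $\rho(L)=\sum_{i=2}^n\varphi(\lambda_i)$, where $\varphi:(0,\infty)\to\mathbb R$ is convex, nonincreasing and nonconstant. Its *slope* is $h=-\varphi'_+$, which is nonnegative, nonincreasing and right-continuous.

Spectral sums are systemic performance measures [1, Thm. 11]. Examples are:

- the uncertainty volume $\upsilon$, with $\varphi=-\log(2\lambda)$;
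- the transient covariance $\tau_t$, with $\varphi=(1-\mathrm e^{-\lambda t})/(2\lambda)$;
- the power $\zeta_q^q$ of the spectral zeta function, with $\varphi=\lambda^{-q}$.

The squared $\mathcal H_2$-norm, or coherence, is $\zeta_1/2$, and the Hankel norm is $\zeta_\infty/2$.

The *gain* of adding a Laplacian $X$ is $\Delta_L(X)=\rho(L)-\rho(L+X)$. To handle nonsmooth $\varphi$, take a smooth probability density $\chi_\epsilon$ supported in $[1,1+\epsilon]$ and set
$$\varphi_\epsilon(\lambda)=\int\varphi(t\lambda)\chi_\epsilon(t)\,dt. \tag{1}$$
This function is smooth, and its slope tends to $h$ pointwise and locally boundedly as $\epsilon\to0$. Passing to the limit in the chain rule gives, for every spectral sum,
$$\Delta_L(wL_e)=\int_0^w b_e^{\rm T}h(L+tL_e)\,b_e\,dt. \tag{2}$$

**Definition 2.** The *returns ratio* $\delta_n$ is the largest $\delta\in[0,1]$ such that
$$\Delta_L(wL_e)\ \ge\ \delta\,\Delta_{L+X}(wL_e)$$
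for all $L\in\mathfrak L_n$, all pairs $e$, all $w>0$, and all Laplacians $X$ that do not use $e$. The measure is *supermodular on $n$ nodes* if $\delta_n=1$.

Adding links one at a time shows that $\delta_n=1$ is the lattice inequality of [1] for graphs with connected intersection. It also shows that this property need only be tested with $X=sL_f$, $f\ne e$.

An instance of the growing problem consists of $L\in\mathfrak L_n$, a set of candidate links with fixed positive weights, and a budget $k$. As in [1], a candidate may reinforce an existing link. In each of $k$ steps, the greedy algorithm adds a remaining candidate of largest gain.

**Definition 3.** The *greedy ratio* $\alpha_n$ is the infimum of the greedy gain divided by the optimal gain, over all instances on $n$ nodes with positive optimal gain.

**Lemma 1** ([13]). *Let $\rho$ be monotone and $0\le\gamma\le1$. Suppose that*
$$\gamma\,\Delta_L\Big(\sum_{e\in S}w_eL_e\Big)\le\sum_{e\in S}\Delta_L(w_eL_e) \tag{3}$$
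*for all $L\in\mathfrak L_n$, all link sets $S$ and all weights. Then $\alpha_n\ge1-\mathrm e^{-\gamma}\ge\gamma/2$. One may always take $\gamma=\delta_n$.*

*Proof.* Apply (3) to the current network and the optimal links not yet chosen. Each greedy step then closes at least a fraction $\gamma/k$ of the gap to the optimum. The last claim follows by telescoping. ∎

The next lemma lets us treat a tightly coupled group of nodes as a single node.

**Lemma 2.** *Let $X_j=\Lambda_j(I-P_j)+B_j$, where $\Lambda_j\to\infty$, $0\preceq B_j\preceq cI$, and $P_j$ is an orthogonal projection of fixed rank $m$ and corank $d_j$. Suppose that the eigenvalues of the compression of $B_j$ to the range of $P_j$ tend to those of a matrix $A\succ0$, and that $d_j\big(h(\Lambda_j)-h(\Lambda_j+c)\big)\to0$. Then*
$$\operatorname{Tr}\varphi(X_j)=\operatorname{Tr}\varphi(A)+d_j\varphi(\Lambda_j)-h(\Lambda_j)\operatorname{Tr}\big((I-P_j)B_j\big)+o(1).$$

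*Proof.* We drop the index $j$. The inequality $2|u^{\rm T}Bv|\le\frac{c^2}{\Lambda-c}\|u\|^2+(\Lambda-c)\|v\|^2$ gives
$$X\succeq PBP-\tfrac{c^2}{\Lambda-c}P+c(I-P).$$
Together with Cauchy interlacing, this shows that the $m$ smallest eigenvalues of $X$ are within $c^2/(\Lambda-c)$ of those of the compression.

By Weyl's inequality, the other $d$ eigenvalues lie in $[\Lambda,\Lambda+c]$. Their excesses over $\Lambda$ sum to $\operatorname{Tr}((I-P)B)+o(1)$. On this interval, $\varphi(\lambda)$ differs from $\varphi(\Lambda)-h(\Lambda)(\lambda-\Lambda)$ by at most $c\,(h(\Lambda)-h(\Lambda+c))$. Summing over the eigenvalues proves the claim. ∎

## III. Supermodular Spectral Sums

We first show that, at a fixed network size, supermodularity lies between two consecutive orders of matrix monotonicity.

**Theorem 1.** *Let $\rho$ be a spectral sum and $n\ge4$. If $-h$ is matrix monotone of order $n-1$, then $\rho$ is supermodular on $n$ nodes. If $\rho$ is supermodular on $n$ nodes, then $-h$ is matrix monotone of order $n-2$.*

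*Proof.* The first statement follows from (2), as in [1, Thm. 9].

For the second, note that (1) preserves supermodularity on $n$ nodes, and that pointwise limits preserve matrix monotonicity. We may therefore assume that $g=-h$ is smooth. Let $m=n-2$, and fix $0<x_1<\dots<x_m<x_{m+1}$ and $z\in\mathbb R^m$. Put $z_{m+1}=-\sum_{i\le m}z_i$.

We begin by realizing this spectrum, using a construction of Soules type [18]. Take disjoint pairs $e$ and $f$. Starting from the partition of the nodes into one block, split one block at a time until all blocks are singletons, in such a way that the last two blocks to be split are $f$ and then $e$. Let $E_i$ be the projection that averages over the blocks present after $i$ splits. Let $u_i$ be a unit vector spanning the range of $E_i-E_{i-1}$. We may take $u_m=b_f/\sqrt2$ and $u_{m+1}=b_e/\sqrt2$.

Each $I-E_i$ is a Laplacian. Hence, with $x_0=0$,
$$L_0=\sum_{i=1}^{m+1}(x_i-x_{i-1})(I-E_{i-1})$$
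is a Laplacian with $L_0u_i=x_iu_i$. Its first term is $x_1M_n$, so all its off-diagonal entries are strictly negative.

Next we rotate the eigenvectors slightly. Let $p$ and $p'$ be the normalizations of
$$\epsilon\sum_{i<m}z_iu_i+\epsilon^2z_mu_m+u_{m+1}\qquad\text{and}\qquad\epsilon\sum_{i<m}u_i+u_m+\epsilon^2z_{m+1}u_{m+1}.$$
There is a constant $c>0$ such that $(u_i^{\rm T}p)(u_i^{\rm T}p')=cz_i$ for all $i\le m+1$. In particular, $p\perp p'$. As $\epsilon\to0$, we can choose orthogonal matrices $O\to I$ with $O\mathbf 1=\mathbf 1$, $Op=u_{m+1}$ and $Op'=u_m$.

For small $\epsilon$, the matrix $L=OL_0O^{\rm T}$ lies in $\mathfrak L_n$. Its eigenvectors $v_i=Ou_i$ satisfy $(v_i^{\rm T}b_e)(v_i^{\rm T}b_f)=2cz_i$. Supermodularity and (F2) now give
$$0\le\frac{\partial^2}{\partial s\,\partial w}\rho(L+sL_f+wL_e)\Big|_{s=w=0}=4c^2\sum_{i,j=1}^{m+1}g[x_i,x_j]z_iz_j.$$

Finally, we remove the last eigenvalue. Since $g$ is nondecreasing and nonpositive, we can let $x_{m+1}\to\infty$ along a sequence on which $g'(x_{m+1})\to0$. Also $g[x_i,x_{m+1}]\to0$ for $i\le m$. Thus $\sum_{i,j\le m}g[x_i,x_j]z_iz_j\ge0$, and (F1) applies. ∎

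**Theorem 2.** *For a spectral sum $\rho$, the following are equivalent.*

*(a) For every connected simple unweighted graph and any two distinct missing links $e,f$,*
$$\rho(L+L_e+L_f)+\rho(L)\ge\rho(L+L_e)+\rho(L+L_f).$$

*(b) The measure $\rho$ is supermodular on $n$ nodes for every $n$.*

*(c) The function $-h$ is operator monotone.*

*(d) For some constant $c$, and some $a$ and $\nu$ as in (F3),*
$$\varphi(\lambda)=c-a\lambda-\int_{[0,\infty)}\log\frac{\lambda+s}{1+s}\,d\nu(s).$$

*Proof.* Theorem 1 gives (b)⇔(c), and (F3) gives (c)⇔(d). Clearly (b) implies (a).

Assume (a). To a Laplacian in $\mathfrak L_n$ with weights $w_{ij}$ and a large integer $N$, we associate a simple graph as follows. Replace each node by a clique of size $N$. List the $N^2$ pairs between cliques $i$ and $j$ as $N$ consecutive perfect matchings, and make the first $\lceil Nw_{ij}\rceil$ of them links.

On $\mathbf 1^\perp$, the new Laplacian is $N(I-P)+B$. Here $P$ averages over the cliques and has rank $n-1$, and $B$ is the Laplacian of the links between cliques. These links have bounded degree, so $B\preceq c_0I$ for an integer $c_0$ independent of $N$. The compression of $B$ is the Laplacian with weights $\lceil Nw_{ij}\rceil/N$, and these tend to $w_{ij}$.

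Apply this construction, with a common $c_0$, to $L$, $L+wL_e$, $L+sL_f$ and $L+wL_e+sL_f$, where $e\ne f$. The four graphs have the form $\mathcal G$, $\mathcal G\cup S_1$, $\mathcal G\cup S_2$ and $\mathcal G\cup S_1\cup S_2$, with $S_1$ and $S_2$ disjoint. By (a) and telescoping, they satisfy the supermodular inequality.

The nonnegative series $\sum_N(h(N)-h(N+c_0))$ telescopes and converges. Hence $N(h(N)-h(N+c_0))\to0$ along a subsequence, and Lemma 2 applies along it. The two correction terms in that lemma are affine in $B$, so they cancel from the inequality. In the limit we obtain (b). ∎

By (d), every supermodular spectral sum is built from the total link weight and the uncertainty volumes $\upsilon(L+sM_n)$. The restriction to sums cannot be dropped from the converse.

**Example 1.** For $n\ge3$, let
$$\rho(L)=\Big(\frac{\operatorname{Tr}L}{\lambda_2\cdots\lambda_n}\Big)^2=\Big(\sum_{i\ge2}\ \prod_{j\ge2,\,j\ne i}\lambda_j^{-1}\Big)^2.$$
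This function of the eigenvalues is symmetric, decreasing and log-convex, so it is a systemic measure by Davis's theorem [19]. We show that it is supermodular although its gradient is not monotone.

Put $T=\operatorname{Tr}L$. For $x,y\perp\mathbf 1$, the mixed derivative of $\rho$ in the directions $xx^{\rm T}$ and $yy^{\rm T}$ is $2\rho(L)$ times
$$2\Big(x^{\rm T}L^\dagger x-\frac{\|x\|^2}T\Big)\Big(y^{\rm T}L^\dagger y-\frac{\|y\|^2}T\Big)+(x^{\rm T}L^\dagger y)^2-\frac{\|x\|^2\|y\|^2}{T^2}. \tag{4}$$

Scale the total weight to one, and take $x=b_e$ and $y=b_f$, where $e\ne f$ have weights $w_e\ge w_f$ in $L$. Then (4) is at least $2(r_e-1)(r_f-1)-1$. Let $u=1-w_e$. Dirichlet's principle, with the potentials $b_e/2$ and $b_f/2$, bounds both $1/r_e$ and $1/r_f$ by $1-3u/4$. The indicator of a node in $f\setminus e$ also gives $1/r_f\le u$. Therefore
$$(r_e-1)(r_f-1)\ge\max\Big\{\Big(\frac{3u}{4-3u}\Big)^2,\ \frac{3(1-u)}{4-3u}\Big\}\ge\frac9{16},$$
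where the maximum is smallest at $u=4/7$. So (4) is positive, and $\rho$ is supermodular.

Now take $u_1=b_e/\sqrt2$, a unit vector $u_2\perp u_1,\mathbf 1$, and $L=M_n+(\Lambda-1)u_1u_1^{\rm T}$. For $x,y=u_1\pm(2\Lambda)^{-1/2}u_2$, expression (4) equals $(-\frac14+o(1))\Lambda^{-2}$ as $\Lambda\to\infty$. Since $L+sxx^{\rm T}\in\mathfrak L_n$ for small $s$, the gradient is not monotone on $\mathfrak L_n$.

## IV. Distance from Supermodularity

Exact supermodularity forces $\varphi$ to be analytic. Approximate supermodularity depends only on how fast the slope decays. Let $K_n\in[1,\infty]$ be the least constant such that
$$h(x)\le K_n\max\Big\{\frac yx,\ \frac{y^2}{nx^2}\Big\}\,h(y)\qquad\text{for all }0<x\le y, \tag{5}$$
with $K_n=\infty$ if there is no finite one. Define $K_\infty$ in the same way with the second term omitted. Then $K_\infty=\sup_nK_n$.

**Theorem 3.** *For every spectral sum and every $n\ge4$,*
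$$\frac1{72K_n}\le\delta_n\le\frac{25}{K_n}.$$
*Moreover, $\delta_n\ge1/(4K_\infty)$ for all $n$.*

Fix a pair $e$. To a Laplacian $L$ with orthonormal eigenvectors $v_i$, we associate the random variable $\mu$ that equals $1/\lambda_i$ with probability $(v_i^{\rm T}b_e)^2/2$, for $i\ge2$. With $H(t)=h(1/t)$, we have $b_e^{\rm T}h(L)b_e=2\,\mathbb EH(\mu)$. Part (ii) of the following lemma is the concave majorant argument of interpolation theory [20].

**Lemma 3.** *Let $\mu$ and $\mu'$ correspond to $L\preceq L'$ in $\mathfrak L_n$.*

*(i) We have $\mathbb E\mu=r_e(L)/2$ and $\mathbb E\mu^2\le\frac n2(\mathbb E\mu)^2$.*

*(ii) Let $F\ge0$ be nondecreasing and $K\ge1$. If $F(t)\le K(t/s)F(s)$ for all $s\le t$, then $\mathbb EF(\mu')\le4K\,\mathbb EF(\mu)$.*

*Proof.* (i) The first identity is the definition of $r_e$. The potential $L^\dagger b_e$ has mean zero. By the maximum principle, its entries lie between its values at the two ends of $e$, which differ by $r_e$. Hence $2\,\mathbb E\mu^2=\|L^\dagger b_e\|^2\le nr_e^2/4$.

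(ii) Since $(L'+t^{-1}I)^{-1}\preceq(L+t^{-1}I)^{-1}$, we have $\mathbb E\frac{t\mu'}{t+\mu'}\le\mathbb E\frac{t\mu}{t+\mu}$. It follows that $\mathbb E\min(\mu',t)\le2\,\mathbb E\min(\mu,t)$ for all $t>0$.

The function $\tilde F(t)=\inf_{s>0}F(s)(1+t/s)$ is concave and nondecreasing, and $F/K\le\tilde F\le2F$. On any finite set, it agrees with a nonnegative combination of the constant $1$ and functions $\min(\cdot,t)$. Thus $\mathbb E\tilde F(\mu')\le2\,\mathbb E\tilde F(\mu)$, which gives the claim. ∎

*Proof of Theorem 3.* For the lower bounds, it suffices by (2) to compare $\mathbb EH(\mu')$ with $\bar H=\mathbb EH(\mu)$ whenever $L\preceq L'$. The bound involving $K_\infty$ is Lemma 3(ii) with $F=H$.

Suppose that $K=K_n<\infty$, and put $\bar\mu=\mathbb E\mu$. Values of $\mu$ below $\bar\mu/2$ contribute at most $\bar\mu/2$ to its mean. By Lemma 3(i), values above $2n\bar\mu$ contribute at most $\bar\mu/4$. The remaining values contribute at least $\bar\mu/4$, so there is a $\mu_0\in[\bar\mu/2,2n\bar\mu]$ with
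$$H(\mu_0)/\mu_0\le4\bar H/\bar\mu.$$
In particular, $H(\mu_0)\le8n\bar H$. Define $F=\min\{\max\{H,\bar H\},8n\bar H\}$. Using monotonicity for $t\le\mu_0$ and (5) for $t>\mu_0$, we get
$$H(t)\le F(t)+\frac{4K\bar H}{\bar\mu}\Big(t+\frac{2t^2}{n\bar\mu}\Big). \tag{6}$$
Lemma 3(i), applied to $L'$, gives $\mathbb E\mu'\le\bar\mu$ and $\mathbb E\mu'^2\le n\bar\mu^2/2$. At $t=\mu'$, the last term of (6) therefore has mean at most $8K\bar H$.

The function $F$ satisfies the hypothesis of Lemma 3(ii) with constant $8K$. For $t/s\le n$, this follows from (5), because clipping does not increase the ratio $H(t)/H(s)$. For $t/s>n$, it follows from $F(t)\le8nF(s)$. Since $\mathbb EF(\mu)\le2\bar H$, we obtain $\mathbb EF(\mu')\le64K\bar H$. Altogether, $\mathbb EH(\mu')\le72K\bar H$.

For the upper bound, fix $x\le y$ and let
$$N=\min\{\lfloor y/x\rfloor,\ \lfloor n/2\rfloor-1\}\ge\tfrac15\min\{y/x,\ n\}.$$
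Take $e=\{1,2\}$ and $L=\frac y2L_e+\epsilon M_n$. Then $\Delta_L(wL_e)\le2wh(y)$.

Choose disjoint sets $V_1,V_2\subseteq\{3,\dots,n\}$ of size $N$. Let $X$ join node $i$ to each node of $V_i$ with weight $x$, for $i=1,2$. The vectors $b_e/\sqrt2$ and $(\mathbf 1_{V_1}-\mathbf 1_{V_2})/\sqrt{2N}$ span an invariant subspace of $\frac y2L_e+X$, on which it acts as
$$\begin{bmatrix}y+Nx&-x\sqrt N\\-x\sqrt N&x\end{bmatrix}.$$
The smaller eigenvalue lies in $(0,x)$. Since $Nx\le y$, its unit eigenvector satisfies $p_1/p_2>x\sqrt N/(2y)$, and hence $p_1^2>Nx^2/(5y^2)$.

These strict inequalities persist after adding $\epsilon M_n+tL_e$ with $\epsilon$ and $t$ small. For small $\epsilon$ and $w$, (2) therefore gives
$$\Delta_{L+X}(wL_e)\ge\frac{2w\,h(x)}{25}\min\Big\{\frac xy,\ \frac{nx^2}{y^2}\Big\}.$$
If $\delta_n>0$, then (5) holds with the constant $25/\delta_n$. ∎

For $\zeta_q^q$, we have $K_n=n^q$ when $0<q\le1$, and $K_n=\infty$ when $q>1$. The example of [11] thus has the worst possible order.

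## V. Worst-Case Performance of the Greedy Algorithm

### A. A Relay Network

A small returns ratio does not by itself show that the greedy algorithm fails. The next construction has two links that are useful only in series, and a third link that draws the algorithm away from them.

**Lemma 4.** *Write $n=2N+m\ge3$ with $m\in\{1,2\}$, and put $\sigma=m/n$. For $0<a\le y\le a/\sigma$ and $z>0$, let*
$$G=\varphi(a)-\varphi(a+2\sigma z),\qquad g=\sigma y\,h(a)+3\big(\varphi(y)-\varphi(y+2z)\big).$$
*If $G>0$, then $\alpha_n\le2g/G$.*

*Proof.* We may assume that $g<G$. Partition the nodes into sets $V_0,V_1,V_2$ of sizes $m,N,N$. Put $\beta^2=\frac1m+\frac1{2N}$, and define
$$u_1=\frac{\mathbf 1_{V_1}-\mathbf 1_{V_2}}{\sqrt{2N}},\qquad u_2=\frac1\beta\Big(\frac{\mathbf 1_{V_0}}m-\frac{\mathbf 1_{V_1\cup V_2}}{2N}\Big).$$
Let $P=u_1u_1^{\rm T}+u_2u_2^{\rm T}$ and
$$L=a\,u_1u_1^{\rm T}+y\,u_2u_2^{\rm T}+\Lambda(M_n-P).$$
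The entries of $L$ between $V_0$ and the other sets equal $-y/n$. Those between $V_1$ and $V_2$ equal $(\sigma y-a)/(2N)\le0$. For large $\Lambda$, the off-diagonal entries within each set are negative. Hence $L\in\mathfrak L_n$.

Let $k=2$, and choose a node $i_l\in V_l$ for each $l$. There are three candidates:

- The *relay links* $\{i_0,i_1\}$ and $\{i_0,i_2\}$ have weight $z/\beta^2\le2z$. In the basis $u_1,u_2$, they compress to $zp_\pm p_\pm^{\rm T}$, where $p_\pm=(\pm\sqrt\sigma,1)^{\rm T}$.
- The *direct link* $\{i_1,i_2\}$ has weight $dN/2$, where $0<d\le2\sigma z$. It compresses to $\operatorname{diag}(d,0)$.

Let $\Lambda\to\infty$. By Lemma 2, the gain of any addition $X$ tends to the gain in the compressed $2\times2$ problem plus the nonnegative term $h(\infty)\operatorname{Tr}((M_n-P)X)$. The two relay links together compress to $\operatorname{diag}(2\sigma z,2z)$, so their limiting gain is at least $G$.

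Now add a single relay link, either before or after the direct link. The compressed matrix changes from $\operatorname{diag}(a',y)$, where $a'\in\{a,a+d\}$, to $A=\operatorname{diag}(a',y)+zp_\pm p_\pm^{\rm T}$. In the orthonormal basis whose second vector is parallel to $p_\pm$, the diagonal entries of $A$ are
$$\frac{a'+\sigma y}{1+\sigma}\le a'+\sigma y\qquad\text{and}\qquad\frac{\sigma a'+y}{1+\sigma}+(1+\sigma)z\le y+2z.$$
Here we used $a'\le y+2\sigma z$ and $\sigma\le1/2$. By Jensen's inequality, $\operatorname{Tr}\varphi(A)\ge\varphi(a'+\sigma y)+\varphi(y+2z)$. The compressed gain is thus at most $\sigma yh(a)+\varphi(y)-\varphi(y+2z)$. The additional term is at most $4zh(\infty)\le2(\varphi(y)-\varphi(y+2z))$. So one relay link gains at most $g$ in the limit.

The limiting gain of the direct link is continuous in $d$, vanishes at $d=0$, and is at least $G$ at $d=2\sigma z$. Choose $d$ so that it equals a given $g'\in(g,G)$. For large $\Lambda$, the greedy algorithm takes the direct link first, and its total gain is at most $g'+g+o(1)$. Now let $g'\downarrow g$. ∎

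### B. Guarantees Independent of the Network Size

**Theorem 4.** *For every spectral sum,*
$$\frac1{8K_\infty}\le\inf_n\alpha_n\le\frac{40}{\sqrt{K_\infty}}.$$
*Thus the greedy algorithm has a constant guarantee if and only if, for some finite $K$, we have $xh(x)\le K\,yh(y)$ for all $x\le y$. This never holds when $\varphi$ is bounded below.*

*Proof.* The lower bound follows from Lemma 1 and Theorem 3.

For the upper bound, we may assume that $K_\infty>1$. Take $1\le K<K_\infty$, and choose $x\le y$ with $xh(x)>Kyh(y)$. Let $a_j=x/2+x2^{-j-1}$ for $j\ge0$. Since $h$ is positive and bounded on $[x/2,x]$, there is a first $j\ge1$ with $h(a_j)\le2h(a_{j-1})$. For this $j$, we have $h(a_{j-1})\ge2^{j-1}h(x)$. With $a=a_j$ and $\ell=a_{j-1}-a_j$, it follows that
$$h(a)\le2h(a+\ell),\qquad\ell\,h(a+\ell)\ge\tfrac14xh(x),\qquad\ell\le x/4\le a.$$

Choose an odd $n$ such that $s=n\ell/y$ lies in $[\sqrt K,\sqrt K+\frac12]$. This is possible because $2\ell/y\le\frac12$. Then $n\ge4$ and $a\le y\le na$. Apply Lemma 4 with $z=n\ell/2$. We have $G\ge\ell h(a+\ell)$ and $g\le yh(a)/n+3n\ell h(y)$, so
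$$\frac gG\le\frac2s+\frac{12s}K\le\frac{20}{\sqrt K}.$$
Letting $K\uparrow K_\infty$ gives the upper bound.

Finally, if $K_\infty<\infty$, then $h(y)\ge c/y$ for some $c>0$ and all large $y$. Hence $\varphi(y)\to-\infty$. ∎

**Remark 1.** When $K_\infty<\infty$, the concave function $\tilde H$ from the proof of Lemma 3 is within constant factors of $H$. It has the form $c_0+c_1\mu+\int\min(\mu,t)\,d\nu(t)$ with nonnegative coefficients. Replacing $\min(\mu,t)$ by $\mu t/(\mu+t)$ gives a slope of the form (F3). By (2), the greedy algorithm therefore has a constant guarantee only if all gains agree, up to constant factors, with those of a supermodular spectral sum.

### C. Spectral Zeta Functions

For coherence, the returns ratio alone yields a guarantee of order $1/n$. The true order is its square root.

**Theorem 5.** *Let $\rho=\zeta_q^q$ with $0<q\le1$, let $n\ge3$, and put $T=(n/2)^{q/(1+q)}$. Then (3) holds with $\gamma=1/(2T)$, and*
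$$\frac1{4T}\le\alpha_n\le\frac8T.$$

*Proof.* Let $D_e(L)=b_e^{\rm T}(L^\dagger)^{1+q}b_e=2\,\mathbb E\mu^{1+q}$. The integrand in (2) is $qD_e(L+tL_e)$. Jensen's inequality, Hölder's inequality and Lemma 3(i) give
$$2^{-q}r_e(L)^{1+q}\le D_e(L)\le(n/4)^q\,r_e(L)^{1+q}. \tag{7}$$
Write $r_e=r_e(L)$ and $v=L^\dagger b_e$. Then $(L+tL_e)^\dagger b_e=v/(1+tr_e)$. Hence $r_e(L+tL_e)=r_e/(1+tr_e)$, and by (F4),
$$D_e(L+tL_e)=\frac{v^{\rm T}(L+tL_e)^{1-q}v}{(1+tr_e)^2}\ge\frac{D_e(L)}{(1+tr_e)^2}. \tag{8}$$

We add the links of $S$ in two stages. In the first, link $e$ receives weight $w_e'=\min\{w_e,(T-1)/r_e\}$. By convexity of $\rho$, this stage gains at most $q\sum_ew'_eD_e(L)$. By (2) and (8),
$$\Delta_L(w_eL_e)\ge\frac{q\,w'_eD_e(L)}{1+w'_er_e}\ge\frac{q\,w'_eD_e(L)}T.$$
So the first stage gains at most $T\sum_e\Delta_L(w_eL_e)$.

In the second stage, we raise each weight with $w'_e<w_e$ to $w_e$, one link at a time. While $e$ carries added weight $t$, the current Laplacian dominates $L+tL_e$, so the resistance of $e$ is at most $r_e/(1+tr_e)$. Put $s_e=(1+w_er_e)^{-q}$. Integrating the upper bound in (7) shows that this step gains at most
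$$(n/4)^qr_e^q\,(T^{-q}-s_e)\le(n/4)^qr_e^q\,T^{-q}(1-s_e).$$
Integrating the lower bound in (7) along $L+tL_e$ gives $\Delta_L(w_eL_e)\ge2^{-q}r_e^q(1-s_e)$. The step therefore gains at most $(n/(2T))^q=T$ times $\Delta_L(w_eL_e)$. Adding the two stages proves (3), and Lemma 1 gives the lower bound on $\alpha_n$.

For the upper bound, use Lemma 4 with $a=1$ and $y=(n/2)^{1/(1+q)}$. Since $\sigma\le2/n$, we have $y\le1/\sigma$ and $g\le2y/n+3y^{-q}=4/T$. Also $G\to1$ as $z\to\infty$. ∎

**Remark 2.** The slope of $\tau_t$ is $\frac12\int_0^ts\,\mathrm e^{-\lambda s}ds$. Its product with $(\lambda+1/t)^2$ is a positive continuous function of $\lambda t$, with limits $1/4$ at zero and $1/2$ at infinity. By (2), the gains of $\tau_t$ are within absolute constants of those of $\zeta_1(L+M_n/t)$. Hence (3) holds with $\gamma$ of order $n^{-1/2}$. Conversely, $s\,\tau_t(sL)\to\zeta_1(L)/2$ as $s\to\infty$, so the relay instances carry over. Thus $\alpha_n=\Theta(n^{-1/2})$ for $\tau_t$ as well.

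Beyond $q=1$, no guarantee can depend on $n$ alone.

**Theorem 6.** *Let $1<q\le\infty$, and let $\rho$ be a positive power of $\zeta_q$. Then $\alpha_n=0$ for every $n\ge4$.*

*Proof.* Let $m=n-1$, $Q\in\mathfrak L_m$, $e=\{1,2\}$ and $\pi=(\mathbf 1+b_e)/m$. Form $L$ by joining node $n$ to each node $i\le m$ with weight $\epsilon\pi_i$. Then $L^\dagger=M_n\Gamma M_n$, where $\Gamma$ is the inverse of $Q+\epsilon\operatorname{diag}(\pi)$, padded with a zero row and column.

The subspaces $\operatorname{span}(\mathbf 1)$ and $\pi^\perp$ of $\mathbb R^m$ are orthogonal for the form $Q+\epsilon\operatorname{diag}(\pi)$. Its inverse is therefore $\epsilon^{-1}\mathbf 1\mathbf 1^{\rm T}+\Gamma_\epsilon$, where $\Gamma_\epsilon$ inverts the restriction of the form to $\pi^\perp$. As $\epsilon\to0$, the matrix $\Gamma_\epsilon$ has a finite limit $\Gamma_0$. Since $\mathbf 1^{\rm T}v=-b_e^{\rm T}v$ on $\pi^\perp$,
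$$\mathbf 1^{\rm T}\Gamma_0\mathbf 1=\max_{v\perp\pi}\big(-2b_e^{\rm T}v-v^{\rm T}Qv\big)=r_e(Q).$$

The unbounded part of $L^\dagger$ is $\frac m{n\epsilon}uu^{\rm T}$, where $u$ is a unit vector whose first $m$ entries equal $1/\sqrt{nm}$. By first-order perturbation theory, the largest eigenvalue of $L^\dagger$ is
$$\frac m{n\epsilon}+\frac{r_e(Q)}{nm}+o(1),$$
while the others stay bounded. Because $q>1$, the same expansion holds for $\zeta_q(L)$. After multiplication by a common positive factor depending on $\epsilon$, the gains of $\rho$ from links added to $Q$ thus converge to the corresponding decreases of $r_e(Q)$.

Let $Q$ contain $e$ with weight $1$, and let it join each of the nodes $3,\dots,m$ to node $1$ with weight $\kappa$. Take $k=2$, and offer $\{1,3\}$, $\{2,3\}$ and $e$ with weights $2$, $2$ and $2\kappa$. Individually, these raise $1/r_e$ by zero, by less than $\kappa$, and by $2\kappa$.

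For small $\epsilon$, the greedy algorithm takes $e$ first, and in total it decreases $r_e$ by at most $3\kappa$. The other two links together decrease it by at least $1/2$. Hence $\alpha_n\le6\kappa$ for every $\kappa>0$. ∎

Theorem 6 covers the Hankel norm. It also covers the $\mathcal H_p$-norms with $p>2$, which are proportional to powers of $\zeta_{p-1}$ [1]. By Lemma 1, these measures have $\delta_n=0$ too. Table I collects the results.

**Table I.** Worst cases on $n\ge4$ nodes. The first row is from [1].

| Measure | Returns ratio $\delta_n$ | Greedy ratio $\alpha_n$ |
|---|---|---|
| Uncertainty volume $\upsilon$ | $1$ | $\ge1-1/\mathrm e$ |
| $\zeta_q^q$, $0<q<1$ | $\Theta(n^{-q})$ | $\Theta(n^{-q/(1+q)})$ |
| Coherence $\zeta_1/2$, transient covariance $\tau_t$ | $\Theta(n^{-1})$ | $\Theta(n^{-1/2})$ |
| $\zeta_q$ with $q>1$, Hankel norm, $\mathcal H_p$-norm with $p>2$ | $0$ | $0$ |

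## VI. Discussion and Conclusion

Among spectral sums, the sufficient condition of [1] is also necessary, and a constant greedy guarantee extends only to measures equivalent to those that satisfy it. We close with the limits of these results.

*Other measures:* Example 1 shows that general systemic measures need a different classification. The $\gamma$-entropy of [1] is infinite on part of $\mathfrak L_n$ and is not treated here.

*Candidate sets:* Our guarantees hold for every candidate set. The bad instances in Section V use three prescribed weighted candidates, so they do not settle the case in which every missing link is available with unit weight. In Theorem 6, the optimal gain is also small compared with the value of the measure.

*Other algorithms:* The relay instances can be solved by examining pairs of links. We do not determine the best ratio attainable in polynomial time when $K_\infty=\infty$.
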